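# STRONG CONVERGENCE OF SUNNY NONEXPANSIVE RETRACTIONS OF ITERATIVE SEQUENCES IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

Let $E$ be a uniformly convex and uniformly smooth Banach space, let $Q$ be a sunny nonexpansive retraction of a closed convex set $C\subset E$ onto $F$, and let $\{x_n\}$ be generated by nonexpansive self-mappings of $C$ which fix every point of $F$. We first prove that $\{Qx_n\}$ converges strongly, and that its limit is $Qw$ for every weak cluster point $w$ of $\{x_n\}$. Next we obtain an error estimate in $L^p$, $1<p<\infty$, with exponent $2+\max\{p,p/(p-1)\}$. For $p\ne2$ this exponent is optimal for the above class of sequences, although the exponent in a Hilbert space is $2$. We also show that, for a smooth space $E$, a uniform estimate of this kind holds in $\ell^2(E)$ exactly when $E$ is uniformly convex and uniformly smooth. As applications, we identify the solution selected by the iteration of Aoyama, Iiduka, and Takahashi, and the limit in the nonlinear mean ergodic theorem in uniformly convex and uniformly smooth spaces.

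## 1. Introduction

Let $F$ be a nonempty closed convex subset of a real Banach space. A sequence $\{x_n\}$ is called *Fejér monotone* with respect to $F$ if $\|x_{n+1}-u\|\le\|x_n-u\|$ for all $n$ and all $u\in F$. Many iterative methods produce such a sequence, with $F$ the set of solutions, and in general they converge only weakly. In a Hilbert space, the following theorem tells us which solution is obtained.

**Theorem 1.1** (see [3], [4, Chapter 5], [18]). *Let $P$ be the metric projection of a real Hilbert space onto a nonempty closed convex set $F$, and let $\{x_n\}$ be Fejér monotone with respect to $F$. Then $\{Px_n\}$ converges strongly to some $z\in F$. If $\{x_n\}$ converges weakly to a point of $F$, then that point is $z$.*

The sequence $\{Px_n\}$ is often called the *shadow* of $\{x_n\}$. Put $L=\lim_n\|x_n-z\|$. Since $\|x_n-Px_n\|$ decreases to $L$, we also have

$$\|Px_n-z\|^2\le\|x_n-z\|^2-\|x_n-Px_n\|^2\le2\|x_n-z\|\big(\|x_n-z\|-L\big).\tag{1.1}$$

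Now let $C$ be a nonempty closed convex subset of a smooth Banach space $E$ with duality mapping $J$. An operator $A:C\to E$ is *$\alpha$-inverse strongly accretive*, where $\alpha>0$, if $\langle Ax-Ay,J(x-y)\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y\in C$. Aoyama, Iiduka, and Takahashi [1] introduced the solution set

$$S(C,A)=\{u\in C:\langle Au,J(v-u)\rangle\ge0\text{ for all }v\in C\}\tag{1.2}$$

and approximated its elements as follows.

**Theorem 1.2** (Aoyama et al. [1]). *Suppose that $E$ is uniformly convex and 2-uniformly smooth with smoothness constant $K$, that $Q_C$ is a sunny nonexpansive retraction of $E$ onto $C$, and that $A:C\to E$ is $\alpha$-inverse strongly accretive with $S(C,A)\neq\emptyset$. Let $x_1\in C$ and*

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)Q_C(x_n-\lambda_nAx_n),\tag{1.3}$$

*where $0<a\le\lambda_n\le\alpha/K^2$ and $0<b\le\alpha_n\le c<1$. Then $\{x_n\}$ has a weak limit in $S(C,A)$.*

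Their proof rests on the following result.

**Theorem 1.3** (Reich [15]). *Let $C$ be a closed convex subset of a uniformly convex space whose norm is Fréchet differentiable. Let $x_{n+1}=T_nx_n$, where the $T_n$ are nonexpansive self-mappings of $C$. Then $\bigcap_n\overline{\mathrm{co}}\{x_m:m\ge n\}$ contains at most one common fixed point of the $T_n$.*

Theorem 1.2 does not say which solution is the limit. On the other hand, there is a sunny nonexpansive retraction of $C$ onto $S(C,A)$, and its values can be approximated in norm (Lemma 2.1). This leads to the following problem.

**Problem 1.4.** In Theorem 1.2, let $Q$ be the sunny nonexpansive retraction of $C$ onto $S(C,A)$. Does $\{Qx_n\}$ converge strongly to the weak limit of $\{x_n\}$?

We have not found this question in the literature. Related weak convergence theorems, such as those of [8, 13, 17], treat other spaces, parameters, or schemes. Two Banach space versions of the first assertion of Theorem 1.1 are known, and neither answers it.

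The first uses generalized projections, and concerns sequences which decrease a Lyapunov functional in place of the norm; see Kamimura et al. [9]. The second uses metric projections in a uniformly convex space; see Reich [14] and Lau and Takahashi [11]. These projections converge, but possibly to the wrong point. For example, define $T$ on $L^p[0,1]$ by $(Tx)(\omega)=x(3\omega\bmod1)$, and let $x$ be the indicator function of $[0,1/3]$. Then $T^nx$ converges weakly to $1/3$, while the fixed point nearest to $T^nx$ is always the constant $1/(1+2^{1/(p-1)})$.

Nor can the proof of Theorem 1.1 be transferred, because Fejér monotonicity is not sufficient. In $\mathbb R^4$ with the $\ell^3$ norm, put

$$e=(1,1,1,1),\qquad F=\{te:|t|\le1\},\qquad x_n=(-1)^n(5,5,-1,-7).$$

Then $\|x_n-te\|^3=594+54t^2$ for all $n$ and $|t|\le1$. The sunny nonexpansive retraction onto $F$ takes the mean of the coordinates and truncates it to $[-1,1]$, so $Qx_n=(-1)^ne/2$.

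In this paper, we first answer Problem 1.4 affirmatively. The shadows $Qx_n$ converge strongly for every sequence of nonexpansive mappings fixing the range of $Q$, in every uniformly convex and uniformly smooth space (Theorem 3.2). Opial's condition, weak continuity of $J$, compactness, and asymptotic regularity are not assumed. Second, we extend (1.1) to spaces with moduli of power type (Theorem 3.3), and we bound the number of large jumps of $\{Qx_n\}$ in terms of the moduli of the space (Theorem 3.4). Third, we prove that the exponent in Theorem 3.3 is optimal in $L^p$ for every $p\in(1,\infty)$ other than $2$ (Theorem 4.2). It tends to $4$ as $p\to2$, so the optimal exponent is discontinuous at the Hilbert space. Finally, for smooth $E$, we show that both geometric assumptions are necessary for a uniform estimate in $\ell^2(E)$ (Theorem 4.4).

## 2. Preliminaries

All Banach spaces are real. We write $x_n\to x$ for strong and $x_n\rightharpoonup x$ for weak convergence, and $\mathrm{co}\,D$ for the convex hull of $D$. If $E$ is smooth, $Jx$ is the unique functional with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. The moduli of convexity and smoothness of $E$ are

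$$\delta(\varepsilon)=\inf\Big\{1-\tfrac12\|x+y\|:\|x\|\le1,\ \|y\|\le1,\ \|x-y\|\ge\varepsilon\Big\},$$

$$\rho(\tau)=\sup\Big\{\tfrac12\big(\|x+\tau y\|+\|x-\tau y\|\big)-1:\|x\|=\|y\|=1\Big\}.$$

Uniform convexity means that $\delta>0$ on $(0,2]$, and uniform smoothness means that $\rho(\tau)/\tau\to0$ as $\tau\to0$. Either property implies reflexivity.

We use the following facts from [12, Section 1.e]. The functions $\delta(\varepsilon)/\varepsilon$ and $\rho(\tau)/\tau$ are nondecreasing. In particular,

$$\|x\|,\|y\|\le D\le1,\quad\|x-y\|\ge\varepsilon\quad\Longrightarrow\quad\tfrac12\|x+y\|\le D-D\delta(\varepsilon/D)\le D-\delta(\varepsilon).\tag{2.1}$$

For $1<p<\infty$, the spaces $L^p$ and $\ell^p$ satisfy

$$\delta(\varepsilon)\ge c_1\varepsilon^s,\qquad\rho(\tau)\le c_2\tau^q\tag{2.2}$$

with $s=\max\{p,2\}$, $q=\min\{p,2\}$, and constants $c_1,c_2>0$. We put $q'=q/(q-1)$. A space is *2-uniformly smooth* if the second inequality of (2.2) holds with $q=2$. Its *smoothness constant* is the least $K$ for which $\frac12(\|x+y\|^2+\|x-y\|^2)\le\|x\|^2+K^2\|y\|^2$ always holds.

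Let $C$ be a nonempty closed convex subset of $E$. A mapping $T:C\to C$ is *nonexpansive* if it is 1-Lipschitz, and $F(T)$ is its fixed point set. A retraction $Q$ of $C$ onto $F\subset C$ is *sunny* if $Q(Qx+t(x-Qx))=Qx$ for all $x\in C$ and all $t\ge0$ for which the left side is defined. If $Q$ is sunny and nonexpansive, then

$$\|Qx-u\|\le\|(1-t)Qx+tx-u\|\qquad(x\in C,\ u\in F,\ 0\le t\le1).\tag{2.3}$$

We denote by $\mathcal N(C,F)$ the set of nonexpansive mappings $T:C\to C$ with $F\subset F(T)$. It contains the identity $I$ and is closed under composition.

The next three results are needed only in Section 5.

**Lemma 2.1** (Reich [16]; see also [10]). *Let $E$ be uniformly convex and uniformly smooth, and let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$. Then there is a unique sunny nonexpansive retraction $Q$ of $C$ onto $F(T)$. For $x\in C$, the solution $y_t$ of $y_t=tx+(1-t)Ty_t$ converges strongly to $Qx$ as $t\downarrow0$.*

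**Lemma 2.2** [1, Lemmas 2.7 and 2.8]. *Let $E$, $C$, $Q_C$, and $A$ be as in Theorem 1.2. For $0<\lambda\le\alpha/K^2$, the mapping $Q_C(I-\lambda A)$ is nonexpansive and its fixed point set is $S(C,A)$.*

**Theorem 2.3** (Bruck [6] and Reich [15]). *Let $E$ be uniformly convex with a Fréchet differentiable norm, and let $T:C\to C$ be nonexpansive with $F(T)\neq\emptyset$. For $x\in C$, the means $n^{-1}\sum_{k=0}^{n-1}T^kx$ converge weakly to a fixed point of $T$. So does every sequence $x_{n+1}=(1-t_n)x_n+t_nTx_n$ in $C$ with $t_n\in[0,1]$ and $\sum_nt_n(1-t_n)=\infty$.*

## 3. Strong convergence theorem

Throughout this section, $E$ is uniformly convex and uniformly smooth, $C\subset E$ is nonempty, closed, and convex, and $Q$ is a sunny nonexpansive retraction of $C$ onto $F$. For $\varepsilon\in(0,1]$, choose $\tau_\varepsilon\in(0,1/2]$ with $\rho(\tau_\varepsilon)\le\varepsilon\tau_\varepsilon/8$, and put

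$$\Delta(\varepsilon)=2\varepsilon\tau_\varepsilon\,\delta(\varepsilon/2)>0.\tag{3.1}$$

The proof of the next lemma starts from an idea of Bruck [6] and Reich [15]: a nonexpansive mapping is almost affine on a segment whose length it almost preserves. In those papers it yields the existence of $\lim_n\langle x_n,J(u-v)\rangle$ for two given fixed points $u$ and $v$. We use the fact that the error depends on only one of the two points. The other may therefore be the moving point $Qx_n$.

**Lemma 3.1.** *Let $\varepsilon\in(0,1]$, $d>0$, $x,w\in C$, and $z=Qw$, and suppose that $\|x-z\|\le d$. Let $\mathcal T$ be a nonempty subset of $\mathcal N(C,F)$ such that*

(i) *$\|x-z\|-\|Tx-z\|<\Delta(\varepsilon)d$ for every $T\in\mathcal T$;*

(ii) *the distance from $w$ to $\mathrm{co}\{Tx:T\in\mathcal T\}$ is at most $\varepsilon d/4$.*

*Then $\|Qx-z\|<\varepsilon d$.*

*Proof.* After a translation and a dilation, we may assume that $z=0$ and $d=1$. Put $y=Qx$ and $\eta=\|y\|$, so that $\eta\le\|x\|\le1$. Suppose that $\eta\ge\varepsilon$, and put $t=\tau_\varepsilon\eta\in(0,1/2]$.

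Let $T\in\mathcal T$, and put

$$b=\frac{T(tx)}t,\qquad b'=\frac{Tx-T(tx)}{1-t}.$$

Since $T0=0$, both vectors have norm at most $\|x\|$. Moreover,

$$Tx=tb+(1-t)b'=2t\,\frac{b+b'}2+(1-2t)b'.$$

If $\|b-b'\|\ge\varepsilon/2$, then (2.1) gives $\|Tx\|\le\|x\|-2t\delta(\varepsilon/2)\le\|x\|-\Delta(\varepsilon)$, contrary to (i). Hence

$$\|T(tx)-tTx\|=t(1-t)\|b-b'\|\le t(1-t)\varepsilon/2.$$

Since $Ty=y$, it follows that

$$\|tTx-y\|\le\|tx-y\|+t(1-t)\varepsilon/2.$$

The same bound holds when $Tx$ is replaced by any convex combination of the points $Tx$, $T\in\mathcal T$. Applying (2.3) to $w$ with $u=y$, and then using (ii), we obtain

$$\eta\le\|tw-y\|\le\|tx-y\|+t(1-t)\varepsilon/2+t\varepsilon/4.\tag{3.2}$$

Next, apply (2.3) to $x$ with $u=0$ and with $t/(1+t)$ in place of $t$. This gives $\|y+tx\|\ge(1+t)\eta$. By the definition of $\rho$,

$$\|y+tx\|+\|y-tx\|\le2\eta\big(1+\rho(\tau_\varepsilon)\big)\le2\eta+t\varepsilon/4.$$

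Therefore,

$$\|tx-y\|\le\eta-t\eta+t\varepsilon/4.\tag{3.3}$$

From (3.2) and (3.3) we get $\eta\le(1-t/2)\varepsilon<\varepsilon$, which is a contradiction. □

We can now prove the main theorem.

**Theorem 3.2.** *Let $C$ be a nonempty closed convex subset of a uniformly convex and uniformly smooth Banach space, and let $Q$ be a sunny nonexpansive retraction of $C$ onto $F$. Let $T_n\in\mathcal N(C,F)$, and let $\{x_n\}$ be a sequence in $C$ with $\sum_n\|x_{n+1}-T_nx_n\|<\infty$. Then $\{Qx_n\}$ converges strongly to some $z\in F$, and*

$$Qw=z\quad\text{for every }w\in W=\bigcap_{n=1}^\infty\overline{\mathrm{co}}\{x_m:m\ge n\}.\tag{3.4}$$

*In particular, if $\{x_n\}$ has a weak cluster point in $F$, then this point is $z$.*

*Proof.* Put $e_n=\sum_{k\ge n}\|x_{k+1}-T_kx_k\|$. Let $S_{n,n}=I$ and $S_{m,n}=T_{m-1}\cdots T_n$ for $m>n$. By induction on $m$,

$$\|x_m-S_{m,n}x_n\|\le\sum_{k=n}^{m-1}\|x_{k+1}-T_kx_k\|\le e_n\qquad(m\ge n).\tag{3.5}$$

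Thus $\|x_m-u\|\le\|x_n-u\|+e_n$ for $u\in F$ and $m\ge n$. It follows that $\{x_n\}$ is bounded and that $\lim_n\|x_n-u\|$ exists. By reflexivity, $W$ is a nonempty subset of $C$.

Fix $w\in W$, put $z=Qw$, and choose $d>\sup_n\|x_n-z\|$. Let $\varepsilon\in(0,1]$. For all sufficiently large $n$, we have $e_n\le\varepsilon d/4$ and

$$\|x_n-z\|-\|S_{m,n}x_n-z\|\le\|x_n-z\|-\|x_m-z\|+e_n<\Delta(\varepsilon)d$$

for every $m\ge n$. By (3.5), the distance from $w$ to $\mathrm{co}\{S_{m,n}x_n:m\ge n\}$ is at most $e_n$. Lemma 3.1, with $x=x_n$ and $\mathcal T=\{S_{m,n}:m\ge n\}$, gives $\|Qx_n-z\|<\varepsilon d$.

Hence $Qx_n\to Qw$. Since $w\in W$ was arbitrary, (3.4) follows. The last assertion holds because every weak cluster point belongs to $W$. □

By (3.4), we have $W\cap F\subset\{z\}$. Thus, in uniformly convex and uniformly smooth spaces, Theorem 3.2 determines the point whose uniqueness is asserted in Theorem 1.3. We next extend (1.1).

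**Theorem 3.3.** *In Theorem 3.2, suppose that $x_{n+1}=T_nx_n$ for every $n$, and that $E$ satisfies (2.2) with $1<q\le2\le s<\infty$. Put $r=s+q'$ and $L=\lim_n\|x_n-z\|$. Then*

$$\|Qx_n-z\|^r\le M\|x_n-z\|^{r-1}\big(\|x_n-z\|-L\big)\tag{3.6}$$

*for every $n$, where $M$ depends only on $c_1,c_2,q,s$. In $L^p$ and $\ell^p$, $1<p<\infty$, this holds with $r=2+\max\{p,p/(p-1)\}$.*

*Proof.* We may take $\tau_\varepsilon=\min\{1/2,(\varepsilon/(8c_2))^{1/(q-1)}\}$. Since $1+1/(q-1)=q'$, there is then a constant $M$ with $\Delta(\varepsilon)\ge\varepsilon^r/M$ on $(0,1]$.

Suppose that $Qx_n\ne z$, and put $d=\|x_n-z\|$ and $\varepsilon=\|Qx_n-z\|/d\in(0,1]$. For $x=x_n$, $w\in W$, and $\mathcal T=\{S_{m,n}:m\ge n\}$, condition (ii) of Lemma 3.1 holds and the conclusion fails. Hence (i) fails, that is, $d-\|x_m-z\|\ge\Delta(\varepsilon)d$ for some $m\ge n$. Since $\|x_m-z\|\ge L$, we obtain $d-L\ge\varepsilon^rd/M$, which is (3.6). □

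No rate in terms of $n$ alone is possible, since arbitrarily many of the $T_n$ may equal $I$. However, the number of large jumps of the shadow has a bound independent of $C$, $F$, and $\{T_n\}$. The use of elements of least norm below goes back to Birkhoff [5].

**Theorem 3.4.** *Let $E$, $C$, $Q$, and $T_n$ be as in Theorem 3.2, and let $x_{n+1}=T_nx_n$. Suppose that $\|x_1-u\|\le R$, where $u\in F$ and $R>0$. Let $\varepsilon\in(0,1]$, and let $k>1/\Delta(\varepsilon)$ and $l>1/\delta(\varepsilon/2)$ be integers. If $n_1<\dots<n_N$ and*

$$\|Qx_{n_{i+1}}-Qx_{n_i}\|\ge4\varepsilon R\qquad(1\le i<N),\tag{3.7}$$

*then $N<(2k)^l$.*

*Proof.* We may assume that $u=0$ and $R=1$. By composing the mappings, we may also assume that $n_i=i$. Suppose that $N\ge(2k)^l$, and put $I_0=\{1,\dots,(2k)^l\}$. We construct intervals of integers $I_0\supset\dots\supset I_l$, with $|I_j|=(2k)^{l-j}$, such that the elements $w_j$ of least norm in $\mathrm{co}\{x_i:i\in I_j\}$ satisfy

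$$\|w_{j+1}\|\ge\|w_j\|+\delta(\varepsilon/2).\tag{3.8}$$

This will give $\|w_l\|>1$, which is impossible.

Let $I_j$ be given, $j<l$, and put $z=Qw_j$. The numbers $\|x_i-z\|$ are nonincreasing and lie in $[0,2]$. Divide $I_j$ into $k$ consecutive blocks of equal length. On one block, these numbers decrease by at most $2/k<2\Delta(\varepsilon)$. Let $I_{j+1}$ be the second half of this block, and let $i+1$ be the first element of $I_{j+1}$.

Each $x_m$ with $m\in I_{j+1}$ is the image of $x_i$, and also of $x_{i+1}$, under a member of $\mathcal N(C,F)$. If $\|w_{j+1}-w_j\|\le\varepsilon/2$, then Lemma 3.1 with $w=w_j$ and $d=2$ gives $\|Qx_i-z\|<2\varepsilon$ and $\|Qx_{i+1}-z\|<2\varepsilon$. This contradicts (3.7), so $\|w_{j+1}-w_j\|>\varepsilon/2$. The minimality of $\|w_j\|$ and (2.1) now give

$$\|w_j\|\le\tfrac12\|w_j+w_{j+1}\|\le\|w_{j+1}\|-\delta(\varepsilon/2),$$

which is (3.8). □

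Under (2.2), this bound is at most $\exp(M'\varepsilon^{-s}\log(2/\varepsilon))$ for a constant $M'$. We do not know whether it can be replaced by a polynomial in $1/\varepsilon$.

## 4. Optimality

In this section, we show that the exponent in (3.6) and the assumptions of Lemma 3.1 cannot be improved. We first construct mappings which move the shadow of a point while almost preserving its norm.

**Lemma 4.1.** *Let $X,Y,Z$ be linearly independent vectors in a smooth Banach space, with $\|Y\|=1$ and $\langle X,JY\rangle=\eta>0$. Suppose that $\|aY+tX+uZ\|$ is an even function of $u$ for all $a,t\in\mathbb R$. Put $N_X(a,t)=\|aY+tX\|$ and $N_Z(a,t)=\|aY+tZ\|$. Suppose that $0<\beta<1$, $0<\kappa\le1$, and*

$$N_Z\big(a+\eta t,(1-\kappa)t\big)\le N_X(a,t),\tag{4.1}$$

$$N_Z\big((1-\beta)a-\beta\eta t,(1-\kappa\beta)t\big)\le N_X(a,t)\tag{4.2}$$

*for all $a,t\in\mathbb R$. Then there are a closed convex set $C$ containing $X$, a nonexpansive mapping $T:C\to C$, and a sunny nonexpansive retraction $Q$ of $C$ onto $F(T)$ such that*

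$$QX=\eta Y,\qquad QTX=0,\qquad\|TX\|\ge(1-2\kappa\beta)\|Z\|.$$

*Proof.* The evenness assumption implies that $N_X(a,t)\le\|aY+tX+uZ\|$, that $\langle Z,JY\rangle=0$, and that $N_Z(a,t)$ is a nondecreasing function of $|a|$ and of $|t|$. Put

$$C=\{aY+tX+uZ:a\ge0,\ 0\le t\le1,\ u\in\mathbb R\},$$

and define $T(aY+tX+uZ)=f(a,t)Y+g(t)Z$, where

$$\begin{aligned}f(a,t)&=\min\{a+\eta t,\ (1-\beta)a+\beta\eta(1-t)\},\\ g(t)&=(1-\kappa)\min\{t,\beta\}+(1-\kappa\beta)\max\{t-\beta,0\}.\end{aligned}\tag{4.3}$$

Since $f\ge0$ on $C$, we have $T(C)\subset C$.

The first entry in the definition of $f$ can be the minimum only when $t\le\beta$. Thus $C$ is the union of three closed convex pieces on which $T$ is affine. In the coordinates of $Y$ and $Z$, the linear parts are

$$\big(a+\eta t,(1-\kappa)t\big),\qquad\big((1-\beta)a-\beta\eta t,(1-\kappa)t\big),\qquad\big((1-\beta)a-\beta\eta t,(1-\kappa\beta)t\big).$$

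They are nonexpansive by (4.1), (4.2), and the monotonicity of $N_Z$. Subdividing a segment according to the pieces, we see that $T$ is nonexpansive.

A fixed point of $T$ must have $t=0$ and hence $u=0$. So $F(T)=\{aY:0\le a\le\eta\}$. Since $\langle v,JY\rangle\ge0$ on $C$, the formula $Qv=\min\{\langle v,JY\rangle,\eta\}Y$ defines a sunny nonexpansive retraction onto this segment. Finally, $TX=g(1)Z$ and $g(1)\ge1-2\kappa\beta$. □

**Theorem 4.2.** *Let $E$ be $\ell^p$ or $L^p[0,1]$, where $1<p<\infty$ and $p\ne2$, and put $r=2+\max\{p,p/(p-1)\}$. There is a constant $B_0$ with the following property. For each sufficiently small $\eta>0$, there are a closed convex set $C\subset E$, a nonexpansive mapping $T:C\to C$, a sunny nonexpansive retraction $Q$ of $C$ onto $F(T)$, and $x\in C$ such that*

$$QTx=0,\qquad\|Qx\|=\eta,\qquad1\le\|x\|\le2,\qquad\|x\|-\|Tx\|\le B_0\eta^r.\tag{4.4}$$

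*Consequently, Theorem 3.3 fails in $E$ for every exponent smaller than $r$.*

*Proof.* Put $q=\min\{p,2\}$ and $s=\max\{p,2\}$, so that $r=s+q'$. The positive constants below depend only on $p$.

We first choose the vectors. Fix a two-valued random variable $\xi$ with

$$\mathbb E|\xi|^p=1,\qquad\mathbb E|\xi|^{p-2}\xi=0,\qquad\mu=\mathbb E\xi>0.$$

Since $p\neq2$, a suitable real multiple of a variable taking the values $2$ and $-1$ with probabilities in the ratio $1:2^{p-1}$ will do. Let $0<\eta<\mu$ and $\theta=\eta/\mu$. On a finite probability space $\Omega$, take independent variables $\sigma$ and $\zeta$, where $\sigma=\pm1$ with equal probabilities and

$$\mathrm{law}(\zeta)=(1-\theta)\,\mathrm{law}(\sigma)+\theta\,\mathrm{law}(\xi).$$

We work in $L^p(\Omega)\oplus_p\mathbb R$, which embeds isometrically in $E$. Put $Y=(1,0)$ and

$$X=(\zeta,0),\ Z=(0,1)\quad\text{if }p>2;\qquad X=(\zeta,1),\ Z=(2^{1/p}\sigma,0)\quad\text{if }p<2.$$

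These vectors are linearly independent and satisfy the evenness assumption of Lemma 4.1. Also $\langle X,JY\rangle=\mathbb E\zeta=\eta$ and $1\le\|X\|=\|Z\|\le2$.

Next we compare the two norms. Put $G(a,t)=\frac12(|a+t|^p+|a-t|^p)$ and $\Phi=N_Z^p$. Then

$$N_X(a,t)^p=\Phi(a,t)+H(a,t)+\theta\big(\mathbb E|a+t\xi|^p-G(a,t)\big),\tag{4.5}$$

where

$$\begin{aligned}\Phi(a,t)&=|a|^p+|t|^p,&H(a,t)&=G(a,t)-\Phi(a,t)&&\text{if }p>2,\\ \Phi(a,t)&=G(a,2^{1/p}t),&H(a,t)&=G(a,t)+|t|^p-\Phi(a,t)&&\text{if }p<2.\end{aligned}$$

We claim that $H(a,t)>0$ when $at\ne0$. Put $\psi_a(u)=G(a,u)-u^p$ for $u\ge0$. For $u>0$, the quantity $\psi_a'(u)$ is continuous in $a$ and vanishes at $a=0$. Its derivative with respect to $a>0$, $a\ne u$, is

$$\tfrac12p(p-1)\big(|u+a|^{p-2}-|u-a|^{p-2}\big),$$

which has the sign of $p-2$. Hence, for $a\ne0$, the function $\psi_a$ is strictly increasing if $p>2$ and strictly decreasing if $p<2$. The claim follows, since $H(a,t)$ equals $\psi_a(|t|)-\psi_a(0)$ in the first case and $\psi_a(|t|)-\psi_a(2^{1/p}|t|)$ in the second.

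By Taylor's formula, $H(a,1)/a^2$ and $H(1,t)/|t|^q$ have positive limits at zero. Both limits are $p(p-1)/2$ if $p>2$. If $p<2$, they are $(1-2^{1-2/p})p(p-1)/2$ and $1$. So there is $c>0$ such that $H(a,1)\ge2ca^2$ and $H(1,t)\ge2c|t|^q$ for $|a|,|t|\le1$.

Convexity gives $\mathbb E|a+\xi|^p\ge1$ and $\mathbb E|1+t\xi|^p\ge1+p\mu t$. Also $G(1,t)=G(t,1)\le1+M_0t^2$ for $|t|\le1$. For small $\eta$, it follows from (4.5) that

$$N_X(a,1)^p\ge\Phi(a,1)+ca^2\qquad(|a|\le1),\tag{4.6}$$

$$N_X(1,t)^p\ge\Phi(1,t)+p\eta t+c|t|^q\qquad(|t|\le1).\tag{4.7}$$

The function $\Phi$ is of class $C^1$, and it is even and strictly convex in each variable. By compactness, there is $c_0>0$ such that

$$\partial_a\Phi\ge c_0\ \text{ on }[\tfrac12,1]\times[-1,1],\qquad\partial_t\Phi\ge c_0\ \text{ on }[-2,2]\times[\tfrac12,1].\tag{4.8}$$

The formulas for $\Phi$ also give

$$|\partial_a\Phi(b,1)|\le M_1|b|^{s-1}\quad(|b|\le2),\qquad|\partial_a\Phi(b,t)-p|\le M_1|t|^{q-1}\quad(|b-1|\le|t|\le1).\tag{4.9}$$

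This is immediate for $p>2$. For $p<2$, the first bound holds because $\partial_a\Phi(\cdot,1)$ is odd, continuous, and smooth near zero. The second holds because $\partial_a\Phi$ is Hölder continuous of order $p-1$.

Now put

$$\kappa=B\eta^s,\qquad\beta=B\eta^{q'},$$

where $B$ is a large constant. After $B$ is chosen, we take $\eta$ so small that $\eta,\kappa,\beta\le1/2$ and $M_1\eta\le c$. By homogeneity, it suffices to verify (4.1) and (4.2) at the points $(a,1)$ and $(1,t)$ with $|a|,|t|\le1$.

Consider $(a,1)$. For $0\le h\le1$, we have from (4.9), Young's inequality, $|a|^s\le a^2$, and (4.6) that

$$\Phi(|a|+h,1)\le\Phi(a,1)+M_1h(|a|+h)^{s-1}\le N_X(a,1)^p+M_2h^s.$$

By (4.8), therefore, $\Phi(|a|+h,1-k)\le N_X(a,1)^p$ whenever $M_2h^s/c_0\le k\le1/2$. If $B\ge M_2/c_0$, we may take $(h,k)=(\eta,\kappa)$ and $(h,k)=(\beta\eta,\kappa\beta)$. By the monotonicity of $N_Z$, these choices give (4.1) and (4.2).

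Consider $(1,t)$. By (4.9) and (4.7),

$$\Phi(1+\eta t,t)\le\Phi(1,t)+p\eta t+M_1\eta|t|^q\le N_X(1,t)^p,$$

which implies (4.1). Young's inequality gives $p\eta t+c|t|^q\ge-M_3\eta^{q'}$. If $B\ge2M_3/c_0$, then (4.8) and (4.7) give

$$\Phi(1-\beta/2,t)\le\Phi(1,t)-c_0\beta/2\le N_X(1,t)^p.$$

Since $0\le1-\beta-\beta\eta t\le1-\beta/2$, this implies (4.2).

Lemma 4.1 now yields (4.4) with $x=X$ and $B_0=4B^2$. Finally, take $x_1=x$, $T_1=T$, and $T_n=I$ for $n\ge2$. Then $z=0$ and $L=\|Tx\|$. If (3.6) held with an exponent $r_0<r$, we would have $\eta^{r_0}=O(\eta^r)$ as $\eta\to0$, which is false. □

*Remark 4.3.* For $p>2$, the exponent is optimal even for weakly convergent iterates of one mapping. Replace the summand $\mathbb R$ above by $\ell^p$, and use (4.3) to define

$$T(aY+tX;\,u_1,u_2,\dots)=\big(f(a,t)Y;\,g(t),u_1,u_2,\dots\big)\qquad(a\ge0,\ 0\le t\le1).$$

This mapping is nonexpansive, with the same fixed point set and the same formula for $Q$. We have $T^nX\rightharpoonup0$ and $\|T^nX\|=g(1)$ for $n\ge1$.

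We turn to the assumptions on the space. Let us say that a smooth Banach space has *stable shadows* if for every $\varepsilon>0$ there is $\Delta>0$ with the following property. Whenever $Q$ is a sunny nonexpansive retraction of a closed convex set $C$ onto $F$, $T\in\mathcal N(C,F)$, $x\in C$, and $z=QTx$, we have

$$\|x-z\|\le1,\quad\|x-z\|-\|Tx-z\|<\Delta\quad\Longrightarrow\quad\|Qx-z\|<\varepsilon.\tag{4.10}$$

**Theorem 4.4.** *Let $E$ be a smooth Banach space. Then $\ell^2(E)$ has stable shadows if and only if $E$ is uniformly convex and uniformly smooth.*

*Proof.* The space $\ell^2(E)$ is smooth, and its duality mapping acts coordinatewise. Uniform convexity passes from $E$ to $\ell^2(E)$ by Day's theorem [7], and so does uniform smoothness, by duality. Sufficiency therefore follows from Lemma 3.1 with $\mathcal T=\{T\}$ and $w=Tx$.

Suppose that $E$ is not uniformly convex. Then there is $\varepsilon>0$ such that, for every $h\in(0,1/2]$, some $v,y\in E$ satisfy

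$$\|y\|=1,\qquad\|v\pm\varepsilon y\|\le1,\qquad\|v\|\ge1-h.$$

Put $X=(v,v,0,\dots)/\sqrt2$ and $Y=(y,-y,0,\dots)/\sqrt2$. The norm $N(a,t)=\|aY+tX\|$ is even in each variable, and $1-h\le N(0,1)\le N(\varepsilon,1)\le1$. Let $\eta=\varepsilon/2$, and on the plane spanned by $X$ and $Y$ define

$$T(aY+tX)=\min\{a,\eta(1-t)\}Y+(1-h)tX,\qquad Q(aY+tX)=\min\{a,\eta\}Y.$$

The two linear parts of $T$ are nonexpansive, because $N(a,(1-h)t)\le N(a,t)$ and

$$N(\eta t,(1-h)t)\le(1-h)|t|\,N(\varepsilon,1)\le N(0,t)\le N(a,t).$$

Hence $T$ is nonexpansive, and $Q$ is a sunny nonexpansive retraction onto $F(T)$. For $x=\eta Y+X$ we have $Tx=(1-h)X$. Thus $QTx=0$, $\|x\|\le1$, and $\|x\|-\|Tx\|\le2h$, while $\|Qx\|=\varepsilon/2$. Since $h$ is arbitrary, (4.10) fails.

Suppose next that $E$ is not uniformly smooth. Then there is $\varepsilon\in(0,1)$ such that, for every $h\in(0,\varepsilon/4]$, some unit vectors $y,e$ satisfy $\|y+he\|+\|y-he\|\ge2+4\varepsilon h$. Put

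$$m_+=\frac{\|y+he\|-1}h,\qquad m_-=\frac{1-\|y-he\|}h.$$

These numbers lie in $[-1,1]$, and $m_+-m_-\ge4\varepsilon$. Let $m\in[m_-,m_+]$. By convexity, $\|y+te\|\ge1+mt$ for $|t|\ge h$. For $|t|\le h$ we have $\|y+te\|\ge1+mt-2h$. It follows that

$$\|ay+te\|\ge a+mt-2h|a|\tag{4.11}$$

for $a>0$ and all $t$. For $a\le0$, (4.11) follows from the triangle inequality.

Choose $m_0\in[m_-+\varepsilon,m_+-\varepsilon]$ with $|m_0-\langle e,Jy\rangle|\ge\varepsilon$, and put $e_0=e-m_0y$. Apply (4.11) with $m=m_0\pm\varepsilon$ to each of the two points $(a,t)=\pm(b-m_0,1)$. We obtain

$$\|by+e_0\|\ge|b|+\varepsilon-2h(|b|+1)\ge(1-2h)(|b|+\varepsilon/2)\qquad(b\in\mathbb R).$$

So the function $\varphi(b)=(1-2h)^{-2}\|by+e_0\|^2-b^2$ satisfies $\varphi(b)\ge\varepsilon|b|$ and $\varphi(0)\le16$. It attains its minimum at some $b_0$ with $|b_0|\le16/\varepsilon$. Put

$$Y=\frac{(y,y,0,\dots)}{\sqrt2},\qquad X_0=\frac{(b_0y+e_0,-b_0y,3y,0,\dots)}{\sqrt2},\qquad Z=(0,0,0,y,0,\dots),$$

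and let $D=(b_0^2+(\varphi(b_0)+9)/2)^{1/2}$. Then $2\le D\le20/\varepsilon$, and

$$\|aY+X_0\|^2=\tfrac12\Big[(1-2h)^2\big((a+b_0)^2+\varphi(a+b_0)\big)+(a-b_0)^2+9\Big].$$

Hence $\|aY+X_0\|^2\ge(1-2h)^2(a^2+D^2)$ and $\|X_0\|\le D$. Also $\langle X_0,JY\rangle=\langle e_0,Jy\rangle/2$, whose absolute value lies in $[\varepsilon/2,1]$. For a suitable sign, $X=\pm X_0/D$ therefore satisfies

$$\|X\|\le1,\qquad\frac{\varepsilon^2}{40}\le\eta=\langle X,JY\rangle\le\frac12,\qquad N_X\ge(1-2h)N_Z,$$

where $N_Z(a,t)=(a^2+t^2)^{1/2}$.

Take $\kappa=1$ and $\beta=4h$. Then (4.1) reduces to $|\langle aY+tX,JY\rangle|\le\|aY+tX\|$. The left side of (4.2) is at most

$$(1-\beta+\beta\eta)N_Z(a,t)\le(1-2h)N_Z(a,t)\le N_X(a,t).$$

Lemma 4.1 gives $QTX=0$, $\|X\|-\|TX\|\le8h$, and $\|QX\|\ge\varepsilon^2/40$. Since $h$ is arbitrary, (4.10) fails. □

*Remark 4.5.* Without uniform convexity, even the convergence of the shadows can fail. Give $\mathbb R^2$ the uniformly smooth norm whose unit ball is the sum of $\{0\}\times[-1,1]$ and the Euclidean unit disc. This norm is even in each variable, and $\|(t,a)\|=|t|$ for $|a|\le|t|$. Let $\pi$ be the truncation to $[-1,1]$, and put

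$$T(t,a)=\big(-t,\ \mathrm{median}\{\pi(t-1),a,\pi(t+1)\}\big).$$

The second coordinate is 1-Lipschitz for the maximum norm, so $T$ is nonexpansive. The sunny nonexpansive retraction onto $F(T)=\{0\}\times[-1,1]$ is $Q(t,a)=(0,\pi(a))$. Since $T$ interchanges $(2,-1)$ and $(-2,1)$, the shadows of this orbit alternate. We do not know whether the convergence in Theorem 3.2 persists in uniformly convex spaces whose norm is only Fréchet differentiable.

## 5. Applications

In this section, we use Theorem 3.2 to identify some weak limits. We begin with the answer to Problem 1.4. The convergence of the shadows needs fewer restrictions on the parameters than Theorem 1.2.

**Theorem 5.1.** *Let $E$, $C$, $Q_C$, and $A$ be as in Theorem 1.2, and let $Q$ be the sunny nonexpansive retraction of $C$ onto $S(C,A)$. Let $\{x_n\}$ be given by (1.3), where $\lambda_n\in(0,\alpha/K^2]$ and $\alpha_n\in[0,1]$ are arbitrary. Then $\{Qx_n\}$ converges strongly to some $z\in S(C,A)$. If the parameters satisfy the conditions of Theorem 1.2, then*

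$$x_n\rightharpoonup z=\lim_{m\to\infty}Qx_m.\tag{5.1}$$

*If $E=L^p$ with $2\le p<\infty$, then (3.6) holds with $r=p+2$.*

*Proof.* The retraction $Q$ exists by Lemmas 2.1 and 2.2. By Lemma 2.2, the mappings

$$T_n=\alpha_nI+(1-\alpha_n)Q_C(I-\lambda_nA)$$

belong to $\mathcal N(C,S(C,A))$, and $x_{n+1}=T_nx_n$. Theorem 3.2 gives $Qx_n\to z$. Under the conditions of Theorem 1.2, the weak limit of $\{x_n\}$ exists and lies in $S(C,A)$, so it equals $z$. The estimate follows from Theorem 3.3. □

Theorem 4.2 concerns general nonexpansive mappings. We do not claim that the exponent $p+2$ is optimal for the particular scheme (1.3).

We next consider one nonexpansive mapping. In a Hilbert space, the limit in Baillon's ergodic theorem is the strong limit of the metric projections of the orbit onto the fixed point set; see [2, 3]. The following theorem extends this description, in particular to all $L^p$ with $1<p<\infty$.

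**Theorem 5.2.** *Let $C$ be a nonempty closed convex subset of a uniformly convex and uniformly smooth Banach space. Let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$, and let $Q$ be the sunny nonexpansive retraction of $C$ onto $F(T)$.*

(i) *For every $x\in C$, the sequence $\{QT^nx\}$ converges strongly, and*

$$\frac1n\sum_{k=0}^{n-1}T^kx\rightharpoonup\lim_{m\to\infty}QT^mx.$$

(ii) *Let $x_1\in C$ and $x_{n+1}=(1-t_n)x_n+t_nTx_n$, where $t_n\in[0,1]$. Then $\{Qx_n\}$ converges strongly. If $\sum_nt_n(1-t_n)=\infty$, then its limit is the weak limit of $\{x_n\}$.*

*Proof.* A uniformly smooth norm is Fréchet differentiable. So, by Theorem 2.3, the means in (i) converge weakly to some $w\in F(T)$. Omitting finitely many terms of the bounded orbit does not change this limit. Hence $w\in\overline{\mathrm{co}}\{T^mx:m\ge n\}$ for every $n$, and Theorem 3.2 gives $QT^nx\to Qw=w$. For (ii), apply Theorem 3.2 to $T_n=(1-t_n)I+t_nT$, and use the second assertion of Theorem 2.3. □
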